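\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defini}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hyp}[1]{$(\mathbf H_{#1})$}
\newcommand{\SI}{S_{\mathcal I}}
\newcommand{\ind}{\mathbb I}

\title{Concentration inequalities for non-causal random fields\\ beyond contraction and uniqueness}
\author{Claude}
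\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning guarantees for text or images call for concentration inequalities for non-causal random fields, that is, for solutions of $X_t=F((X_{t+s})_{s\in\B},\eps_t)$ on $\Z^\kappa$. The known inequalities rest on a contraction hypothesis for the whole system. We only ask that $F$ contract at most sites. At the other sites its derivatives may be as large as $K$, provided these sites have density at most $(C\ln K)^{-\kappa-\eta}$ for some $\eta>0$. Such an equation can have uncountably many solutions. If $F$ is smooth with bounded oscillation and the noise has a density, we prove that one solution is a Bernoulli shift satisfying McDiarmid's inequality at the i.i.d.\ rate. In dimension one we describe all solutions, and we prove the same inequality for the maximum and the minimum of a statistic over all of them. The results cover bidirectional recurrent networks whose weights are stretched-exponentially large in the noise level. The proof is a nonlinear multiscale analysis.
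\end{abstract}

\noindent\textbf{Keywords:} non-causal random fields, Hoeffding's inequality, multiple equilibria, multiscale analysis, learning theory.

\tableofcontents

\section{Introduction}

Most generalization bounds in learning theory start from a concentration inequality. For independent data one uses the inequalities of Hoeffding and McDiarmid \cite{BLM}. For a Markov chain $X_t=F(X_{t-1},\eps_t)$, inequalities of the same strength hold when $F$ contracts \emph{on average} and the transitions have light tails \cite{DGW,DF}. The map may expand strongly for some values of the innovation. This does no harm, because $\eps_t$ is independent of the argument $X_{t-1}$.

Text, images and spatial data have no preferred direction. For such data Garnier and Langhendries \cite{GL} proposed to use the equation
\begin{equation}\label{eq:main}
X_t=F\big((X_{t+s})_{s\in\B},\eps_t\big),\qquad t\in\Z^\kappa,
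\end{equation}
introduced by Doukhan and Truquet \cite{DT}, in which $\B$ may surround the origin. Their motivating example is the bidirectional recurrent network. They point out that practitioners avoid contracting networks, and they look for a hypothesis expressing that $F$ contracts only with high probability.

This is much harder than for a Markov chain. The arguments of $F$ now depend on $\eps_t$, so there is no independence with which to average. The existence theorem of \cite{DT} for non-causal equations asks for contraction for almost every value of the innovation. The moment hypothesis of \cite{GL} is imposed on all couplings of the arguments with given marginals, and it still forces the fixed-point iteration to converge geometrically. For networks, it is verified in \cite{GL} when the weight matrix has norm less than one.

Two things go wrong once expanding sites are allowed, however rare they are. First, neighbouring expanding sites form feedback loops, and a loop can have several equilibria. Second, a loop close to a bifurcation amplifies an arbitrarily weak input. The contracting sites between two loops attenuate a signal but do not stop it. So the loops interact at every distance, and it is not enough to know that the expanding sites do not percolate.

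\subsection{Our contribution}

We prove concentration for \eqref{eq:main} under contraction with high probability. We assume that $F$ is smooth with bounded oscillation and that its output has a density, with constants bounded by $K$. The probability $p$ that a site fails to contract must satisfy
\[
p\le (C\ln K)^{-\kappa-\eta}.
\]
We assume no monotonicity, potential or uniqueness. The product $pK$ may be very large, so $F$ need not contract on average.

\begin{itemize}
\item In every dimension there is a stationary solution, a function of the innovations, which satisfies McDiarmid's inequality with no logarithmic loss in the sample size (Theorem~\ref{th:main}).
\item In dimension one, the case of text, we treat all solutions at once. The largest and the smallest value that a statistic takes on the solution set are both subgaussian. Every stationary solution is a weak limit of solutions satisfying McDiarmid's inequality (Theorem~\ref{th:all}).
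\item For a bidirectional network with weight matrix $A$ and noise level $\sigma$, the condition $\|A\|<1$ can be replaced by $\sigma\ge C(\ln(3+\|A\|))^{\kappa+\eta}$ (Corollary~\ref{cor:ex}).
\end{itemize}

Two examples show that the statements have the right form (Proposition~\ref{prop:neg}). One cannot ask that every stationary solution concentrate. Without a density, even a unique solution may concentrate arbitrarily slowly.

\subsection{Outline of the paper}

Section~\ref{sec:model} gives the model and the hypotheses. Section~\ref{sec:results} states the results, compares them with earlier work and applies them to model selection. In Section~\ref{sec:approx}, the core of the paper, we replace the equation, scale by scale, by a random contraction whose fixed point still solves \eqref{eq:main}. Section~\ref{sec:conc} deduces the concentration inequalities. The examples are verified in the appendices.

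\section{Model}\label{sec:model}

\subsection{Some definitions and notations}

\paragraph{Norms and neighbourhoods.}
We write $|\cdot|$ for the maximum norm on $\Z^\kappa$ and on every $\R^d$, and $\|\cdot\|$ for the associated norms of linear and bilinear maps. For a site or a set of sites $J$, $\V(J,\ell)$ is the set of sites at distance at most $\ell$ from $J$. The cardinality of $J$ is $\#J$, and $x_J=(x_t)_{t\in J}$. The set $\B\subset\Z^\kappa\setminus\{0\}$ is finite and non-empty, and $r=\max_{s\in\B}|s|$.

\paragraph{Innovations.}
The field $\eps=(\eps_t)_{t\in\Z^\kappa}$ is i.i.d.\ with values in a standard Borel space $E$. The map $F:(\R^m)^\B\times E\to\R^m$ is measurable. Its derivatives are always taken in the first argument.

\subsection{Local non-causal relations}

Let $\Sol(\eps)$ be the set of $x\in(\R^m)^{\Z^\kappa}$ such that $x_t=F(x_{t+\B},\eps_t)$ for all $t$. A \emph{solution} is a random field $X$ with $X\in\Sol(\eps)$ almost surely. It is \emph{stationary} if the pair $(X,\eps)$ is stationary. It is a \emph{Bernoulli shift} if $X_t$ is a fixed measurable function of $(\eps_{t+s})_{s\in\Z^\kappa}$.

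\subsubsection{Hypotheses}

Fix $K\ge3$ and $\rho\in(0,1)$.

\paragraph{Regularity hypothesis \hyp1.}
\emph{For each $e$, the map $F(\cdot,e)$ is $C^2$. There is a measurable $c:E\to\R^m$ such that, for all $y$ and $e$,}
\[
|F(y,e)-c(e)|\le1,\qquad \|DF(y,e)\|\le K,\qquad\|D^2F(y,e)\|\le K.
\]

The constant $1$ is a choice of unit. The centre $c$ may be unbounded. We put
\[
Q_t=\{x\in\R^m:|x-c(\eps_t)|\le1\},\qquad U_t=\{x\in\R^m:|x-c(\eps_t)|<2\},
\]
and we write $Q_J$ and $U_J$ for the products over $t\in J$. Then $\Sol(\eps)$ is a closed subset of the compact set $Q_{\Z^\kappa}$.

\paragraph{Density hypothesis \hyp2.}
\emph{There is $g:\R^m\to[0,\infty)$ with $\int g\le K$ such that, for every $y$, the law of $F(y,\eps_0)$ has a density bounded by $g$.}

\medskip
A site $t$ is \emph{good} if $\|DF(y,\eps_t)\|\le\rho$ for all $y\in U_{t+\B}$. Otherwise it is \emph{bad}.

\paragraph{Contraction with high probability \hyp3.}
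\emph{The origin is bad with probability at most $p$.}

\medskip
Contraction for every value of the innovation gives $p=0$.

\subsubsection{Examples}\label{sec:examples}

Let $d=m\,\#\B$. The following two claims are proved in Appendix~\ref{app:ex}.

\paragraph{Bidirectional RNN.}
Let $A$ be any $m\times d$ matrix, let $\sigma\ge1$, and let $\eps_t$ be standard Gaussian in $\R^m$. The network
\begin{equation}\label{eq:rnn}
X_t=\tanh(AX_{t+\B})+\sigma\eps_t
\end{equation}
satisfies \hyp1--\hyp3 with $K=\max(3,2^m,\|A\|^2)$, $\rho=1/2$ and $p=4m\sqrt d/\sigma$. Note that $p$ does not depend on $A$.

\paragraph{Contraction on average.}
Assume \hyp1 and
\begin{equation}\label{eq:mean}
\E|F(y,\eps_0)-F(y',\eps_0)|\le\lambda|y-y'|\qquad\text{for all }y,y'.
\end{equation}
This is the analogue of the usual Markov chain hypothesis. It implies \hyp3 with $\rho=1/2$ and $p=4d(9K)^d\lambda$.

\subsection{Functions of interest and the statistic $\SI$}

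Let $w=(w_t)$ be a finitely supported family of non-negative weights. A function $f:(\R^m)^{\Z^\kappa}\to\R$ is \emph{$w$-Lipschitz} if
\[
|f(x)-f(x')|\le\sum_t w_t\min(1,|x_t-x'_t|)\qquad\text{for all }x,x'.
\]
A real random variable $V$ is \emph{$v$-subgaussian} if $\ln\E e^{\lambda(V-\E V)}\le\lambda^2v/2$ for all real $\lambda$.

\begin{defini}
A field $X$ satisfies \emph{McDiarmid's inequality with constant $\Gamma$} if $f(X)$ is $(\Gamma^2\sum_tw_t^2)$-subgaussian for every $w$ and every $w$-Lipschitz $f$.
\end{defini}

The statistic studied in \cite{GL} is
\[
\SI(x)=\sum_{t\in\mathcal I}\Phi(x_{t+\bar\B}),\qquad n=\#\mathcal I,\qquad \bar n=\#\bar\B,
\]
where $\mathcal I$ and $\bar\B$ are finite and $\Phi$ is bounded and Lipschitz. For such $\Phi$ there is a constant $\ell_\Phi$ with
\begin{equation}\label{eq:Phi}
|\Phi(x)-\Phi(x')|\le\ell_\Phi\sum_{s\in\bar\B}\min(1,|x_s-x_s'|).
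\end{equation}
Hence $\SI$ is $w$-Lipschitz with $\sum_tw_t^2\le\ell_\Phi^2\bar n^2n$.

\section{Main results}\label{sec:results}

\subsection{Concentration inequalities for non-causal random fields}

An i.i.d.\ field satisfies McDiarmid's inequality with $\Gamma=1/2$. We obtain the same inequality with a constant that is polylogarithmic in $K$.

\begin{theorem}[Concentration inequality, any dimension]\label{th:main}
Let $\eta\in(0,1]$. There is a constant $C_\star$, depending only on $\kappa,m,\B,\rho,\eta$, with the following property. Assume \hyp1, \hyp2, \hyp3 and
\begin{equation}\label{eq:small}
p\le(C_\star\ln K)^{-\kappa-\eta}.
\end{equation}
Then \eqref{eq:main} has a Bernoulli shift solution $X$ which satisfies McDiarmid's inequality with constant
\[
\Gamma=(C_\star\ln K)^{\kappa(\kappa+9)}.
\]
In particular, for every finite $\mathcal I$ and every $u>0$,
\begin{equation}\label{eq:hoeffding}
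\P\big(|\SI(X)-\E\SI(X)|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\Gamma^2\ell_\Phi^2\bar n^2\,n}\Big).
\end{equation}
If every $F(\cdot,e)$ is non-decreasing for the coordinatewise order, then $X$ can be taken to be either the least or the greatest solution.
\end{theorem}

Thus, when the stationary solution is unique in law, it satisfies \eqref{eq:hoeffding}. For sequences, no choice of a solution is needed.

\begin{theorem}[Concentration over all solutions, dimension one]\label{th:all}
Let $\kappa=1$. The constant $C_\star$ can be chosen so that the hypotheses of Theorem~\ref{th:main} also imply the following.
\begin{enumerate}
\item[(a)] For every $w$-Lipschitz $f$, the variables
\[
f^+=\max_{x\in\Sol(\eps)}f(x),\qquad f^-=\min_{x\in\Sol(\eps)}f(x)
\]
are $(\Gamma^2\sum_tw_t^2)$-subgaussian.
\item[(b)] Every stationary solution is a limit, in finite-dimensional distributions, of stationary solutions each of which satisfies McDiarmid's inequality with some finite constant.
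\end{enumerate}
\end{theorem}

By (a), every solution $Y$ satisfies
\[
\P\big(\SI(Y)\notin[\,\E\SI^--u,\ \E\SI^++u\,]\big)\le2\exp\Big(-\frac{u^2}{2\Gamma^2\ell_\Phi^2\bar n^2\,n}\Big),
\]
even if $Y$ is chosen by an adversary who sees all the innovations. Both ends of the interval are attained, up to fluctuations of order $\sqrt n$.

The examples of Section~\ref{sec:examples} give the following.

\begin{cor}\label{cor:ex}
The conclusions of Theorem~\ref{th:main}, and of Theorem~\ref{th:all} if $\kappa=1$, hold in the following two cases.
\begin{enumerate}
\item[(a)] The network \eqref{eq:rnn}, when $\sigma\ge C(\ln(3+\|A\|))^{\kappa+\eta}$ with $C=C(\kappa,m,\B,\eta)$.
\item[(b)] Any equation satisfying \hyp1, \hyp2 and \eqref{eq:mean}, when $\lambda\le\lambda_0(\kappa,m,\B,K)$.
\end{enumerate}
\end{cor}

\begin{prop}[Limits of the results]\label{prop:neg}
Let $\kappa=1$, $\B=\{-1,1\}$ and $\mathcal I=\{1,\dots,n\}$.
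\begin{enumerate}
\item[(a)] Take $m=1$ and $A=(\alpha,\alpha)$ in \eqref{eq:rnn}, with any $\alpha>1$ and $\sigma\ge1$. Then $\Sol(\eps)$ is almost surely uncountable. Moreover, some stationary solution has $\inf_nn^{-2}\Var\SI>0$ for a bounded Lipschitz $\Phi$.
\item[(b)] There is an absolute constant $K$ with the following property. For every $p\in(0,1)$ and every positive sequence $v_n=o(n^2)$, there is an equation satisfying \hyp1 and \hyp3 with $m=3$ and $\rho=1/4$, such that $\Sol(\eps)$ is always a single point and $\sup_nv_n^{-1}\Var\SI=\infty$ for a bounded Lipschitz $\Phi$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:neg}.

\begin{rem}
Bad sites are about $p^{-1/\kappa}$ apart, and it takes about $\ln K$ good sites to undo an expansion by $K$. This explains the exponent $\kappa$ in \eqref{eq:small}, but we do not prove that it is optimal. The exponent in $\Gamma$ has not been optimized. We do not know whether Theorem~\ref{th:all} holds for $\kappa\ge2$.
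\end{rem}

\subsection{Comparison with other concentration inequalities}

\paragraph{Non-causal random fields.}
The inequalities of \cite{GL} have a variance proxy of order $n(\ln n)^\kappa$ under their uniform hypothesis. Under their hypothesis on moments of order $q$, it is of order $n^{1+4/q}(\ln n)^\kappa$, and there is a polynomial remainder. Inequality \eqref{eq:hoeffding} has order $n$ and no remainder, and it applies where there is no unique fixed point to approximate. Our results do not contain those of \cite{DT,GL}, which allow Banach spaces, non-smooth maps and discrete noise.

\paragraph{Spatial autoregressions and network games.}
Recent limit theorems and locality results for continuous outcomes assume contraction \cite{JWWX,NT}. Amini and Wu \cite{AW} also treat monotone non-expansive responses, provided the extremal solutions coalesce. Leung and Moon \cite{LM} allow multiple equilibria for binary outcomes, and prove a central limit theorem under a subcriticality condition and a decentralized selection. There the dependence is confined to finite clusters, which can be solved separately. In our setting it never stops, and the existence of a local selection is the main thing to prove.

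\paragraph{Functions of i.i.d.\ fields.}
Chazottes, Gallo and Takahashi \cite{CGT} derive Gaussian concentration for finitary codings from an inequality of Marton \cite{Marton}. The last step of our proof follows them, with a small change because our solutions are only approximately local.

\paragraph{Origins of the method.}
The strategy comes from the multiscale analysis of Fr\"ohlich and Spencer \cite{FS} for linear random Schr\"odinger operators. Removing isolated islands of defects scale by scale is an idea of G\'acs; see \cite{DRS}. The role of the Wegner estimate is played by a quantitative form of Bulinskaya's lemma \cite{Bul}, proved by a volume argument as in Nazarov and Sodin \cite{NS}. The nonlinear problem has an additional difficulty. The linearized operator depends on the solution, hence on all earlier choices between equilibria, and these choices depend on the noise. Our construction makes each choice without using up the noise at the sites that remain to be treated (Lemma~\ref{lem:history}).

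\subsection{Application to learning}

In the completion problem of \cite{GL}, a model $\hat f$ predicts $X_t$ from its neighbours and incurs a loss $\Phi_{\hat f}(X_{t+\bar\B})$. Its risk is $R(\hat f)=\E\Phi_{\hat f}(X_{\bar\B})$, and its empirical risk $R_{\rm emp}(\hat f)$ is the average loss over $t\in\mathcal I$.

\begin{cor}[Model selection]
Let $X$ be as in Theorem~\ref{th:main}. Let $\mathcal F$ be a finite set of models whose losses satisfy \eqref{eq:Phi} with the same $\ell_\Phi$, and let $\tilde f$ minimize $R_{\rm emp}$ on $\mathcal F$. Then
\[
\E R(\tilde f)-\min_{\mathcal F}R\le\Gamma\ell_\Phi\bar n\sqrt{\frac{2\ln\#\mathcal F}{n}}.
\]
\end{cor}

\begin{proof}
Let $f^*$ minimize $R$. Then $R(\tilde f)-R(f^*)\le\max_{\mathcal F}(R-R_{\rm emp})+(R_{\rm emp}-R)(f^*)$. The last term is centred. The first is a maximum of $\#\mathcal F$ centred $(\Gamma^2\ell_\Phi^2\bar n^2/n)$-subgaussian variables.
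\end{proof}

\section{Local approximation}\label{sec:approx}

\subsection{Intuition}

Consider an isolated cluster of bad sites. After solving for the good sites around it, we are left with a finite-dimensional equation which depends very weakly on the distant boundary. By Brouwer's theorem it has a root. By \hyp2, all its roots are probably far from degenerate. In that case each root is a smooth and nearly constant function of the boundary values.

We choose one root and \emph{replace} the equation on the cluster by this function. The new relation is a contraction, whether or not the root is dynamically stable. So the cluster can be treated as good from then on. Clusters that are not isolated, or that have a nearly degenerate root, are left for a larger scale.

\subsection{Notations}

\paragraph{Labels.}
The choices between roots are recorded by a field of \emph{labels} $a\in\{1,2,\dots\}^{\Z^\kappa}$, which ranges over a set $\A$. We treat two cases together.
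\begin{itemize}
\item \emph{Case I:} $\kappa$ is arbitrary and $\A$ contains only the constant field $\mathbf 1$.
\item \emph{Case II:} $\kappa=1$ and $\A$ is the set of all label fields.
\end{itemize}

\paragraph{Scales.}
In this section and the next, constants depend only on $\kappa,m,\B,\rho,\eta$. Put
\[
b=\kappa+9,\qquad\nu=(2b+3)\kappa,\qquad N=\lceil2\nu b/\eta\rceil.
\]
For a large constant $C_0$, define
\begin{gather*}
L_0=\lceil C_0\ln K\rceil,\qquad L_{j+1}=L_j^b,\qquad R_0=r,\qquad R_{j+1}=6NL_j,\qquad k_j=N(4R_j+1)^\kappa,\\
\tau_j=\rho^{L_j/(8R_j)}\ \text{ in Case I},\qquad \tau_j=\rho^{L_j/(8r)}\ \text{ in Case II},\\
K_0=K,\qquad K_{j+1}=\tau_j^{-2},\qquad\Lambda_j=\frac{2K_j^2}{1-\rho}.
\end{gather*}
We take $C_\star=12C_0$, so that \eqref{eq:small} gives $p\le L_0^{-\kappa-\eta}$.

Given any constant $C_1\ge1$, we can choose $C_0$ so large that
\begin{equation}\label{eq:scales}
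8R_j\le L_j\qquad\text{and}\qquad(L_j\Lambda_j)^{C_1k_j}\le1/\tau_j\qquad\text{for all }j\ge0.
\end{equation}
Indeed, $L_j\ge C_0$ for all $j$, which gives the first inequality. For $j=0$, the number $k_0$ is constant, $\ln(L_0\Lambda_0)\le\ln L_0+2L_0/C_0+O(1)$, and $\ln(1/\tau_0)$ is a constant multiple of $L_0$. For $j\ge1$ we have $k_j\ln(L_j\Lambda_j)=O(L_{j-1}^{\kappa+1})$, while $\ln(1/\tau_j)$ is at least a constant times $L_{j-1}^{b-1}$. Below, $C_1$ is chosen first and $C_0$ afterwards. From \eqref{eq:scales} we get
\begin{equation}\label{eq:scales2}
\tau_j\le\rho,\qquad K\le K_j\le\Lambda_j\le1/\tau_j\le K_{j+1}.
\end{equation}

\subsection{Contracting rules}

A \emph{rule} at a site $t$ is a $C^2$ map $\phi_t:U_S\to Q_t$ with $\|D\phi_t\|\le\rho$, where $S$ is a finite set of sites. We say that $\phi_t$ \emph{reads} the sites of $S$, and we write $\phi_t(x)$ for $\phi_t(x_S)$.

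\begin{lemma}\label{lem:elim}
Let $W$ be a finite set of sites carrying rules with $\|D^2\phi_s\|\le K'$. Let $W'$ be a finite set disjoint from $W$, such that these rules read only sites of $W\cup W'$. For $y\in U_{W'}$, the system
\[
u_s=\phi_s(u,y),\qquad s\in W,
\]
has a unique solution $u(y)\in Q_W$. It is $C^2$, with $\|Du\|\le1$ and $\|D^2u\|\le K'/(1-\rho)$.

Call $s_0,\dots,s_q$ a \emph{chain of length $q$} if, for each $i<q$, $s_i\in W$ and $\phi_{s_i}$ reads $s_{i+1}$. If $Z\subset W'$ and every chain from $s\in W$ to $Z$ has length at least $q_0$, then $\|\partial u_s/\partial y_Z\|\le\rho^{q_0}$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from Banach's theorem on $Q_W$. Smoothness follows from the implicit function theorem. Differentiating the system gives
\[
\|Du\|\le\rho\max(1,\|Du\|),\qquad\|D^2u\|\le\rho\|D^2u\|+K'\max(1,\|Du\|)^2,
\]
which yields the two bounds. Now vary $y_Z$ in a unit direction, and let $\Delta_s$ be the norm of the derivative of the coordinate at $s\in W\cup W'$. Then $\Delta\le1$ everywhere and $\Delta=0$ on $W'\setminus Z$. For $s\in W$ we have $\Delta_s\le\rho\max\Delta_{s'}$, the maximum being over the sites read by $\phi_s$. Iterating this inequality proves the last claim.
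\end{proof}

\subsection{Definition}\label{sec:def}

We define random sets $D_0\supset D_1\supset\cdots$ of \emph{unresolved} sites, and rules $\phi_t^a$ for $t\notin D_j$ and $a\in\A$. The sets $D_j$ do not depend on $a$. A rule is never changed once it has been assigned. The following properties hold at every stage $j$.
\begin{enumerate}
\item[(P1)] For $t\notin D_j$, the rule $\phi_t^a$ reads only sites of $\V(t,R_j)$, and $\|D^2\phi_t^a\|\le K_j$.
\item[(P2)] The event $\{t\in D_j\}$ depends only on the innovations in $\V(t,R_j)$. When $t\notin D_j$, the rule $\phi_t^a$ depends only on the innovations and labels in $\V(t,R_j)$.
\end{enumerate}
Let $D_0$ be the set of bad sites. At a good site, put $\phi_t^a(x)=F(x_{t+\B},\eps_t)$. Suppose now that $D_j$ and the rules outside $D_j$ have been defined.

\paragraph{Islands.}
Join two sites of $D_j$ when their distance is at most $2L_j$. An \emph{island of stage $j$} is a connected component $J$ with diameter at most $3NL_j$ and with $\#J\le k_j$. Its \emph{anchor} is its first site in lexicographic order. Note that
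\begin{equation}\label{eq:isolated}
\V(J,2L_j)\cap D_j=J.
\end{equation}
Put
\[
W=\V(J,L_j)\setminus J,\qquad Z=\V(J,2L_j)\setminus\V(J,L_j).
\]
Every site of $W$ has a rule, which reads only sites of $J\cup W\cup Z$. For $x\in U_J$ and $z\in U_Z$, let $u^a(x,z)\in Q_W$ be given by Lemma~\ref{lem:elim}. The \emph{reduced equation} on $J$ is $G^a(x,z)=0$, where
\[
G^a(x,z)=x-H^a(x,z),\qquad H^a_t(x,z)=F\big((x,u^a(x,z))_{t+\B},\eps_t\big),\quad t\in J.
\]
The map $H^a$ takes values in $Q_J$. By \hyp1 and Lemma~\ref{lem:elim},
\begin{equation}\label{eq:G}
\|DG^a\|\le\Lambda_j,\qquad\|D^2G^a\|\le\Lambda_j.
\end{equation}

\paragraph{The test.}
The island $J$ is \emph{resolved} if the following two conditions hold for every $a\in\A$.
\begin{enumerate}
\item[(T1)] $\|\partial_zG^a\|\le\tau_j^2$ on $U_J\times U_Z$.
\item[(T2)] At every zero $(x,z)$ of $G^a$, we have $|\partial_xG^a(x,z)v|>\tau_j|v|$ for all $v\ne0$.
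\end{enumerate}

\begin{lemma}\label{lem:branches}
If $J$ is resolved, then the zero set of $G^a$ is the disjoint union of the graphs of $C^2$ maps $\psi_1,\dots,\psi_q:U_Z\to Q_J$. They satisfy
\[
1\le q\le\tau_j^{-3m\#J},\qquad\|D\psi_i\|\le\rho,\qquad\|D^2\psi_i\|\le K_{j+1}.
\]
\end{lemma}

\begin{proof}
The zero set is a closed subset of $Q_J\times U_Z$, so its projection to $U_Z$ is proper. The projection is onto, by Brouwer's theorem applied to $H^a(\cdot,z)$ on $Q_J$. It is a local $C^2$ diffeomorphism by (T2). Hence it is a finite covering, and the covering is trivial because $U_Z$ is convex. This gives the maps $\psi_i$.

Differentiating $G^a(\psi_i(z),z)=0$ gives $\|D\psi_i\|\le\tau_j\le\rho$, and then $\|D^2\psi_i\|\le\Lambda_j/\tau_j\le K_{j+1}$. If $x\ne x'$ are zeros of $G^a(\cdot,z)$, Taylor's formula gives $\tau_j|x-x'|<\frac12\Lambda_j|x-x'|^2$, so $|x-x'|>2\tau_j^2$. Therefore $q\le(1+\tau_j^{-2})^{m\#J}\le\tau_j^{-3m\#J}$.
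\end{proof}

\paragraph{The new rules.}
Let $z^0=(c(\eps_s))_{s\in Z}$, and number the branches in the lexicographic order of the vectors $\psi_i(z^0)$. If $J$ is resolved and has anchor $t_J$, put
\[
\phi_t^a(x)=\big(\psi_i(x_Z)\big)_t\quad\text{for }t\in J,\qquad\text{where }i=\min(a_{t_J},q).
\]
Let $D_{j+1}$ be $D_j$ with all resolved islands removed.

Lemma~\ref{lem:branches} gives (P1) at stage $j+1$. To decide whether $t$ belongs to a resolved island, and to find its rule, it is enough to know $D_j$, the existing rules, the innovations and the labels on $\V(t,(3N+2)L_j)$. Since $(3N+2)L_j+R_j\le R_{j+1}$, (P2) also holds.

The construction commutes with translations. It is measurable. Indeed, after centring at the points $c(\eps_t)$, all maps are defined on fixed cubes and are measurable in $\eps$ and $C^2$ in the other variables. The tests can thus be decided on countable dense subsets of an exhaustion by compact sets.

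\subsection{Probability of remaining unresolved}

Let $p_j=\P(0\in D_j)$. The aim of this subsection is the following estimate.

\begin{prop}\label{prop:pj}
If $C_0$ is large enough, then $p_j\le L_j^{-\nu}$ for all $j\ge1$.
\end{prop}

\subsubsection{The earlier choices do not use the noise of an island}

\begin{lemma}\label{lem:history}
Let $\eps$ and $\eps'$ agree outside a set $J$. Suppose that $D_0(\eps)=D_0(\eps')$ and $J\subset D_j(\eps)\cap D_j(\eps')$. Then $D_i(\eps)=D_i(\eps')$ for all $i\le j$. Moreover, for all $a\in\A$ and $s\in D_0\setminus D_j$, the rule $\phi_s^a$ is the same for $\eps$ and $\eps'$, and it reads no site of $J$.
\end{lemma}

\begin{proof}
A good site $s$ is not in $J$, so its rule is given by the same formula $F(\cdot,\eps_s)$ for both fields. Suppose that $i<j$ and that the two constructions agree up to stage $i$. They then have the same islands $J'$ of stage $i$.

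If $J'$ meets $J$, it is resolved in neither construction, because $J\subset D_{i+1}$ in both. If $J'$ does not meet $J$, then $\V(J',2L_i)$ does not meet $J$, by \eqref{eq:isolated} and because $J\subset D_i$. The maps $G^a$ of $J'$ and their domains are then the same for both fields. So are the outcome of the test and the new rules, which read only sites of $\V(J',2L_i)$.
\end{proof}

\subsubsection{Nearly degenerate roots are rare}

\begin{lemma}\label{lem:wegner}
Fix $j$, a set $J$ of $k$ sites, and $M\ge1$. Let $\mathcal E$ be the event that
\begin{itemize}
\item $J$ is an island of stage $j$;
\item there are at most $M$ different families $(\phi_s^a)_{s\in W}$ as $a$ ranges over $\A$;
\item \textup{(T1)} holds for all $a$, and \textup{(T2)} fails for some $a$.
\end{itemize}
Then $\P(\mathcal E)\le2M\tau_j\big(2^{\#\B}K(3\Lambda_j)^m\big)^k$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_j$, $\Lambda=\Lambda_j$ and $h=3\Lambda\tau^2$. When $J$ is an island, let
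\[
V^a=\operatorname{Leb}\{x\in U_J:|G^a(x,z^0)|\le h\}.
\]

\emph{A nearly degenerate root makes $V^a$ large.} Suppose that (T1) holds and that (T2) fails at a zero $(x_0,z)$, with a vector $v$ such that $|v|=1$. By \eqref{eq:G},
\[
|G^a(x_0+\xi v,z)|\le\tau^2+\tfrac12\Lambda\tau^2\qquad\text{for }0\le\xi\le\tau.
\]
Consider the open cubes of radius $\tau^2$ centred at $x_0+2i\tau^2v$, for the integers $0\le i\le1/(2\tau)$. They are disjoint. They lie in $U_J$, since $x_0\in Q_J$ and $\tau\le1/3$. On each of them, \eqref{eq:G} and (T1) give
\[
|G^a(x,z^0)|\le\tau^2+\tfrac12\Lambda\tau^2+\Lambda\tau^2+2\tau^2\le h.
\]
Hence
\begin{equation}\label{eq:tube}
V^a\ge\frac{(2\tau^2)^{mk}}{2\tau}.
\end{equation}

\emph{The mean of $V^a$ is small.} Fix the innovations outside $J$. Probabilities now refer to $\eps_J$ only. Split the values of $\eps_J$ for which $J$ is an island of stage $j$ into classes, according to the set $D_0$. This set contains $J$, and only the sites of $J-\B$ can change status. So there are at most $2^{k\#\B}$ classes.

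Fix a class $\mathcal O$. By Lemma~\ref{lem:history}, the families $(\phi^a_s)_{s\in W}$ are given by the same formulas throughout $\mathcal O$. We may assume that there are at most $M$ of them, since otherwise $\mathcal E\cap\mathcal O$ is empty. Fix one of them, with label field $a$.

For $x\in(\R^m)^J$, let $\mathcal O_x=\{\eps_J\in\mathcal O:x\in U_J\}$. On $\mathcal O_x$, the vector $u^a(x,z^0)$ is the unique solution in $Q_W$ of a system that does not involve $\eps_J$. It is therefore constant on $\mathcal O_x$. Thus there are non-random vectors $y_t=y_t(x)$ such that
\[
G_t^a(x,z^0)=x_t-F(y_t,\eps_t)\qquad\text{on }\mathcal O_x,\text{ for all }t\in J.
\]
By independence and \hyp2,
\[
\P\big(\mathcal O_x\cap\{|G^a(x,z^0)|\le h\}\big)\le\prod_{t\in J}\P\big(|F(y_t,\eps_t)-x_t|\le h\big)\le\prod_{t\in J}\int_{|\xi-x_t|\le h}g(\xi)\,d\xi.
\]
Integrating in $x$ gives $\E[\ind_{\mathcal O}V^a]\le K^k(2h)^{mk}$. By Markov's inequality, the probability that $\mathcal O$ and \eqref{eq:tube} both occur is at most $2\tau K^k(3\Lambda)^{mk}$. We conclude by summing over the families and the classes.
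\end{proof}

\subsubsection{Influence of the boundary and number of choices}

\begin{lemma}\label{lem:count}
Let $j\ge0$, and suppose that $p_i\le L_i^{-\kappa-\eta}$ for all $i<j$. Outside an event of probability at most $L_j^2e^{-\sqrt{L_j}}$, the following holds. If the origin belongs to an island $J$ of stage $j$, then $J$ satisfies \textup{(T1)} for all $a$, and there are at most $\tau_j^{-1/4}$ different families $(\phi_s^a)_{s\in W}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elim}, $\|\partial_zG^a\|\le K\rho^{q_0}$, where $q_0$ is the least length of a chain from $W\cap\V(J,r)$ to $Z$. Such a chain covers a distance of at least $L_j-r\ge3L_j/4$.

\emph{Case I.} There is only one family. Each step of a chain has length at most $R_j$, so $q_0\ge L_j/(2R_j)$. Hence $\|\partial_zG^a\|\le K\tau_j^4\le\tau_j^2$, and no exceptional event is needed.

\emph{Case II.} Let $V=\V(0,R_{j+1})$, an interval with $L_j\le\#V\le13NL_j$. Put
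\[
\Sigma=\sum_{i<j}L_i\,\#(D_i\cap V),\qquad\theta=\frac1{24mN}.
\]
We first show that $\Sigma\le\theta L_j$ with the required probability. Fix $i<j$. By (P2), the events $\{s\in D_i\}$ are independent when $s$ runs through one residue class modulo $L_i$. Each class has at least $L_j/(2L_i)$ sites in $V$. By Hoeffding's inequality, the proportion of these sites that lie in $D_i$ exceeds $p_i+L_i^{-2}$ with probability at most
\[
\exp(-L_jL_i^{-5})\le\exp(-\sqrt{L_j}),
\]
because $b=10$. There are at most $L_j^2$ pairs formed by an index $i$ and a class. Outside the union of these events, $\#(D_i\cap V)\le2L_i^{-1-\eta}\#V$ for all $i<j$. Then, for large $C_0$,
\[
\Sigma\le26NL_j\sum_iL_i^{-\eta}\le\theta L_j.
\]

Assume now that $\Sigma\le\theta L_j$ and $0\in J$. Note that $\V(W,2R_j)\subset V$. A shortest chain visits no site twice, and a step from a site of $D_i\setminus D_{i+1}$ has length at most $R_{i+1}=6NL_i$. So the steps from bad sites have total length at most $6N\Sigma\le L_j/4$. The other steps have length at most $r$. Thus $q_0\ge L_j/(2r)$, and again $\|\partial_zG^a\|\le K\tau_j^4\le\tau_j^2$.

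By construction and (P2), the rules on $W$ depend on $a$ only through the labels at the anchors, lying in $\V(W,R_j)$, of islands resolved before stage $j$. These islands are disjoint and contained in $V$. If such an island $J'$ was resolved at stage $i$, then by Lemma~\ref{lem:branches} all values of its label from $\lfloor\tau_i^{-3m\#J'}\rfloor$ upwards have the same effect. The number of families is therefore at most
\[
\prod_{i<j}\tau_i^{-3m\#(D_i\cap V)}=\rho^{-3m\Sigma/(8r)}\le\tau_j^{-3m\theta}\le\tau_j^{-1/4}.\qedhere
\]
\end{proof}

\begin{rem}
This count is where Case II needs $\kappa=1$. The number of choices in a box can be exponential in its volume, whereas the influence of the boundary is only exponentially small in its radius.
\end{rem}

\subsubsection{Proof of Proposition~\ref{prop:pj}}

Suppose that $p_i\le L_i^{-\kappa-\eta}$ for all $i\le j$. This is true for $j=0$. We show that $p_{j+1}\le L_{j+1}^{-\nu}$, which also continues the induction.

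Let $\mathcal C$ be the event that $D_j\cap\V(0,3NL_j)$ contains $N$ sites at mutual distances greater than $2R_j$. By (P2), the events that such sites lie in $D_j$ are independent. Hence
\[
\P(\mathcal C)\le\big((7NL_j)^\kappa p_j\big)^N\le(7N)^{\kappa N}L_j^{-2\nu b}.
\]

Suppose that $0\in D_j$ and that $\mathcal C$ does not occur. Then $D_j\cap\V(0,3NL_j)$ is covered by at most $N-1$ cubes of radius $2R_j$. So it has at most $k_j$ sites. Let $J$ be the component of the origin in this set. Each cube has diameter at most $L_j$ and each edge has length at most $2L_j$. Following a path and skipping to its last visit to each cube, we see that $J$ has diameter at most $3(N-1)L_j$. Hence $\V(J,2L_j)\subset\V(0,3NL_j)$, and $J$ is a whole component of $D_j$. It is thus an island.

If also $0\in D_{j+1}$, then $J$ is not resolved. Either the exceptional event of Lemma~\ref{lem:count} occurs, or the event $\mathcal E$ of Lemma~\ref{lem:wegner} occurs for $J$ with $M=\tau_j^{-1/4}$. There are at most $(7NL_j)^{\kappa k_j}$ possible sets $J$. The second alternative therefore has probability at most
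\[
2\tau_j^{3/4}\big((7NL_j)^\kappa2^{\#\B}K(3\Lambda_j)^m\big)^{k_j}\le\tau_j^{1/2}\le L_j^{-C_1/2},
\]
by \eqref{eq:scales} and \eqref{eq:scales2}, if $C_1$ is large. Take also $C_1\ge4\nu b$. For large $C_0$ we obtain, uniformly in $j$,
\[
p_{j+1}\le(7N)^{\kappa N}L_j^{-2\nu b}+L_j^2e^{-\sqrt{L_j}}+L_j^{-2\nu b}\le L_j^{-\nu b}=L_{j+1}^{-\nu}.
\]
This completes the proof.\qed

\subsection{The solutions and their approximation error}

Let $\Omega_0=\{\eps:\bigcap_jD_j=\emptyset\}$. This set is translation invariant, and it has probability one by Proposition~\ref{prop:pj}. On $\Omega_0$ every site has a rule. The map $x\mapsto(\phi_t^a(x))_t$ is then a $\rho$-contraction of $Q_{\Z^\kappa}$ for the complete metric $\sup_t|x_t-x'_t|$. We denote its unique fixed point by $X^a(\eps)$.

\begin{lemma}\label{lem:sol}
Let $\eps\in\Omega_0$. Then $X^a(\eps)\in\Sol(\eps)$ for every $a\in\A$. In Case II,
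\[
\Sol(\eps)=\{X^a(\eps):a\in\A\}.
\]
\end{lemma}

\begin{proof}
Let $x=X^a(\eps)$. At a good site, the rule is equation \eqref{eq:main}. A bad site belongs to a resolved island $J$. Uniqueness in Lemma~\ref{lem:elim} gives $x_W=u^a(x_J,x_Z)$, and the rules on $J$ give $G^a(x_J,x_Z)=0$. Together these say that \eqref{eq:main} holds on $J$.

Conversely, in Case II, let $x\in\Sol(\eps)$. We choose labels stage by stage so that $x$ obeys every rule. It obeys the rules at good sites. Suppose that labels have been chosen at the anchors of the islands resolved before stage $j$, and that $x$ obeys the resulting rules outside $D_j$. Let $J$ be resolved at stage $j$. Then $x_W=u^a(x_J,x_Z)$, so $G^a(x_J,x_Z)=0$. By Lemma~\ref{lem:branches}, $x_J=\psi_i(x_Z)$ for exactly one $i$. Put $a_{t_J}=i$, which changes no earlier rule. Finally, give the label $1$ to all remaining sites. Then $x$ obeys all the rules $\phi_t^a$, so $x=X^a(\eps)$.
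\end{proof}

\begin{lemma}[Approximation error]\label{lem:local}
Let $\eps,\eps'\in\Omega_0$ and $a,a'\in\A$. Suppose that $(\eps,a)$ and $(\eps',a')$ agree on $\V(t,2L_j)$ and that $D_j(\eps)\cap\V(t,L_j)=\emptyset$. Then
\[
|X_t^a(\eps)-X_t^{a'}(\eps')|\le2\rho^{L_j/R_j}.
\]
\end{lemma}

\begin{proof}
By (P2), the two systems have the same rules on $\V(t,L_j)$. By (P1), these rules read sites at distance at most $R_j$. On $\V(t,2L_j)$ the two solutions lie in the same cubes $Q_s$, so they differ by at most $2$. Starting from $t$, we may apply the contraction inequality $\lfloor L_j/R_j\rfloor+1$ times.
\end{proof}

\section{Concentration inequalities}\label{sec:conc}

\subsection{An extension of McDiarmid's inequality}

The condition on $D_j$ in Lemma~\ref{lem:local} involves only one of the two innovation fields. This allows us to use the following inequality of Marton \cite{Marton}; see \cite[Theorem~8.6]{BLM}. Let $\xi=(\xi_1,\dots,\xi_k)$ have independent coordinates. Let $h$ and $\chi_i\ge0$ be measurable, with
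\[
h(y)-h(x)\le\sum_i\chi_i(x)\ind\{x_i\ne y_i\}\qquad\text{for all }x,y.
\]
Then
\begin{equation}\label{eq:marton}
\ln\E e^{h(\xi)-\E h(\xi)}\le\tfrac12\sum_i\E\chi_i(\xi)^2.
\end{equation}

\begin{lemma}\label{lem:marton}
Let $h$ be a bounded measurable function of an i.i.d.\ field $\eps$, and let $\chi_s\ge0$ be measurable. Suppose that
\[
|h(\eps)-h(\eps')|\le\sum_s\chi_s(\eps)\ind\{\eps_s\ne\eps_s'\}
\]
for all $\eps,\eps'$ in a set $\Omega_0$ of probability one. Then $h(\eps)$ is $(\sum_s\E\chi_s^2)$-subgaussian.
\end{lemma}

\begin{proof}
Let $S$ be a finite set of sites. Define $h^S$ and $\chi_s^S$, for $s\in S$, by integrating out the coordinates outside $S$. They satisfy the same inequality for all pairs of points of $E^S$ at which the section of $\Omega_0$ has full measure. On the remaining null set, put $h^S=\inf h$ and $\chi_s^S=\sup h-\inf h$. The one-sided hypothesis of \eqref{eq:marton} now holds everywhere. With Jensen's inequality, we get $\ln\E e^{h^S-\E h}\le\frac12\sum_s\E\chi_s^2$. Let $S$ increase to $\Z^\kappa$ and use martingale convergence. The same argument applies to $\lambda h$ for every real $\lambda$.
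\end{proof}

\subsection{General concentration inequality}

\begin{prop}\label{prop:conc}
In both cases, if $f$ is $w$-Lipschitz, then $\sup_{a\in\A}f(X^a(\eps))$ is $(\Gamma^2\sum_tw_t^2)$-subgaussian.
\end{prop}

\begin{proof}
Call this supremum $h(\eps)$. Each iterate of the contraction defining $X^a_t$ involves finitely many labels, and the iterates converge uniformly in $a$. So $f(X^a)$ is continuous in $a$ for the product topology, and $h$ is measurable.

Put $\beta_{t,0}=1$ and, for $j\ge1$,
\[
\beta_{t,j}(\eps)=2\rho^{L_j/R_j}+\ind\{D_j(\eps)\cap\V(t,L_j)\ne\emptyset\}.
\]
Let $j(s)$ be the largest $j\ge1$ with $2L_j<|s|$, and let $j(s)=0$ if there is none. Consider a site nearest to $t$ at which $\eps$ and $\eps'$ differ. Lemma~\ref{lem:local} shows that, for all $\eps,\eps'\in\Omega_0$ and $a\in\A$,
\[
\min\big(1,|X_t^a(\eps)-X_t^a(\eps')|\big)\le\sum_s\beta_{t,j(s-t)}(\eps)\,\ind\{\eps_s\ne\eps_s'\}.
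\]
The right side does not depend on $a$. Hence Lemma~\ref{lem:marton} applies to $h$, with $\chi_s=\sum_tw_t\beta_{t,j(s-t)}$. By stationarity and the inequalities of Minkowski and Young,
\[
\sum_s\E\chi_s^2\le\Big(\sum_s(\E\beta_{0,j(s)}^2)^{1/2}\Big)^2\sum_tw_t^2.
\]
At most $(5L_{j+1})^\kappa$ sites have $j(s)=j$. By Proposition~\ref{prop:pj},
\[
\sum_s(\E\beta_{0,j(s)}^2)^{1/2}\le(5L_1)^\kappa+\sum_{j\ge1}5^\kappa L_j^{b\kappa}\Big(2\rho^{L_j/R_j}+3^{\kappa/2}L_j^{(\kappa-\nu)/2}\Big).
\]
Here $b\kappa+(\kappa-\nu)/2=-\kappa$. For large $C_0$ we also have $L_j/R_j\ge\sqrt{L_j}$, and the series is at most $1$. The total is then at most $(6L_0)^{b\kappa}\le\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Take $X=X^{\mathbf1}(\eps)$ in Case I. It is a solution by Lemma~\ref{lem:sol}. It is a Bernoulli shift because the construction commutes with translations. Proposition~\ref{prop:conc} gives McDiarmid's inequality, and \eqref{eq:hoeffding} follows from Chernoff's bound.

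Suppose now that $F$ is non-decreasing. We show by induction on the stage that every rule is non-decreasing, and that $x_t\ge\phi_t(x)$ for every $x\in\Sol(\eps)$. This is clear at good sites.

Let $J$ be a resolved island. Iterating the rules on $W$ shows that $u$ is non-decreasing and that $x_W\ge u(x_J,x_Z)$. So $H$ is non-decreasing and $x_J\ge H(x_J,x_Z)$. By Tarski's theorem, $H(\cdot,z)$ has a least fixed point in $Q_J$, namely
\[
\psi(z)=\inf\{y\in Q_J:H(y,z)\le y\}.
\]
Thus $\psi$ is non-decreasing and $x_J\ge\psi(x_Z)$. Also $\psi=\min_i\psi_i$ is continuous. Its graph is connected, so it is one of the branches, necessarily $\psi_1$. This completes the induction.

Iterating all the rules from $x$ now gives $x\ge X$. So $X$ is the least solution. The greatest solution is obtained by applying this to $-F(-y,e)$.\qed

\subsection{Proof of Theorem~\ref{th:all}}

We work in Case II. Part (a) follows from Lemma~\ref{lem:sol} and from Proposition~\ref{prop:conc} applied to $f$ and $-f$.

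For (b), let $Y$ be a stationary solution. The proof of Lemma~\ref{lem:sol} produces labels $\alpha$ with $Y=X^\alpha(\eps)$. It does so measurably and commutes with translations, so $(\eps,\alpha)$ is stationary.

Fix $\delta\in(0,1)$. Independently of $\eps$, mark each site with probability $\delta$, and give each site an independent uniform variable. The marks cut $\Z$ into finite intervals $I$, each starting at a marked site. Use the uniform variable at that site to draw $a_I$ from the conditional law of $\alpha_I$ given $\eps_I$, with the same procedure for all intervals of the same length. Then $Y^\delta=X^a(\eps)$ is a stationary solution.

A fixed finite window lies in a single interval with probability tending to one as $\delta\to0$. Given this event, $(\eps,a)$ has the same law on the window as $(\eps,\alpha)$. So the two pairs can be coupled to agree on the window with probability tending to one. Lemma~\ref{lem:local} and Proposition~\ref{prop:pj} then show that $Y^\delta\to Y$ in finite-dimensional distributions.

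Finally, $Y^\delta$ is a function of the i.i.d.\ field formed by the innovations, the marks and the uniform variables. The labels on $\V(t,2L_j)$ are determined by this field on $\V(t,3L_j)$, unless one of the two intervals forming $\V(t,3L_j)\setminus\V(t,2L_j)$ has no mark. That event has probability at most $2(1-\delta)^{L_j}$. Add its indicator to $\beta_{t,j}$, and replace $2L_j$ by $3L_j$ in the definition of $j(s)$. The proof of Proposition~\ref{prop:conc} then applies to $Y^\delta$, and the series still converges.\qed

\appendix

\section{Proof of Corollary~\ref{cor:ex}}\label{app:ex}

It is enough to prove the two claims of Section~\ref{sec:examples}.

\paragraph{Bidirectional RNN.}
Take $c(e)=\sigma e$. Since $|\tanh'|\le1$ and $|\tanh''|\le1$, \hyp1 holds. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Then \hyp2 holds with
\[
g(x)=\prod_{i=1}^m\sup_{|\xi|\le1}\varphi_\sigma(x_i-\xi),\qquad\int g=\Big(1+\frac2{\sigma\sqrt{2\pi}}\Big)^m\le2^m.
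\]
Let $A_i$ be a non-zero row of $A$, with $\ell^1$ norm $\alpha_i$. Suppose that $\sigma|A_i\eps_\B|\ge4\alpha_i$. Then $|A_iy|\ge2\alpha_i$ for all $y\in U_\B$. Since $\tanh'(\xi)\le4e^{-2|\xi|}$, row $i$ of $DF$ has $\ell^1$ norm at most $4\alpha_ie^{-4\alpha_i}\le1/e<1/2$ on $U_\B$.

The variable $A_i\eps_\B$ is Gaussian with standard deviation at least $\alpha_i/\sqrt d$. So $\P(\sigma|A_i\eps_\B|<4\alpha_i)\le4\sqrt d/\sigma$. A union bound over the rows gives \hyp3.

\paragraph{Contraction on average.}
By \eqref{eq:mean} and Fatou's lemma, each partial derivative of $F(\cdot,\eps_0)$ has mean norm at most $\lambda$ at every fixed point $y$ of $(\R^m)^\B$. So $\E\|DF(y,\eps_0)\|\le d\lambda$. The cube $U_\B$ is independent of $\eps_0$, because $0\notin\B$. It has a $1/(4K)$-net with at most $(9K)^d$ points. If $\|DF\|\le1/4$ on the net, then $\|DF\|\le1/2$ on $U_\B$ by \hyp1. Markov's inequality and a union bound give \hyp3.\qed

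\section{Proof of Proposition~\ref{prop:neg}}\label{app:neg}

\paragraph{Part (a).}
Put $Y_t=X_t-\sigma\eps_t$ and $h_t=\sigma(\eps_{t-1}+\eps_{t+1})$. The equation becomes
\[
Y_t=\tanh\big(\alpha(Y_{t-1}+Y_{t+1}+h_t)\big).
\]
Since $\alpha>1$, there are $y,\delta\in(0,1)$ with $\tanh(\alpha(y-2\delta))\ge y$. The vector $(h_{-1},h_0,h_1,h_2)$ is a non-degenerate Gaussian. So with positive probability,
\[
|h_0+1|\le\delta,\qquad|h_1+1|\le\delta,\qquad\tanh\big(\alpha(\min(h_{-1},h_2)-2)\big)\ge1-\delta.
\]
On this event, for either sign, the right side of the equation maps the box
\[
\{Y\in[-1,1]^\Z:\ Y_{-1},Y_2\ge1-\delta,\ \ \pm Y_0\ge y,\ \ \pm Y_1\ge y\}
\]
into itself. By Tarski's theorem, each of the two boxes contains a solution. Almost surely, the translate of the event by $10i$ occurs for infinitely many $i$. The same argument lets us prescribe the signs at all these places at once, so $\Sol(\eps)$ is uncountable.

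The least and the greatest solution are Bernoulli shifts, and they differ at the origin with positive probability. So $\E\tanh X_0$ is not the same for the two. Choose between them with one fair coin, independent of $\eps$. The result is a stationary solution, and for $\Phi(x)=\tanh x_0$ the variance of $\SI$ is at least a constant times $n^2$.

\paragraph{Part (b).}
Fix a smooth odd function $\zeta$ with $0\le\zeta'\le1$, $|\zeta|\le3/4$, bounded second derivative, and $\zeta(x)=x$ on $[-1/2,1/2]$. Let $\psi:\R\to[-1/4,1/4]$ be continuous.

Every open subset of $\R^2$ is the set where some smooth non-negative function of arbitrarily small $C^2$ norm is positive: take a series of small bump functions. So there is a smooth $\chi$ of $C^2$ norm at most $1/4$ such that $\chi(x,y)$ has the sign of $\psi(x)-y$.

Let $\eps_t=(\xi_t,\beta_t)$, where $\xi_t$ is a fair sign and $\beta_t$ is an independent Bernoulli variable of parameter $p$. Consider the following equation for $X_t=(x_t,y_t,z_t)$:
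\[
x_t=\frac{\zeta(x_{t-1})+\xi_t}4,\qquad y_t=\frac{\zeta(z_{t-1})}4,\qquad z_t=\beta_t\big(\zeta(4y_{t+1})+\chi(x_{t-1},4y_{t+1})\big).
\]
It satisfies \hyp1 with $c=0$ and an absolute constant $K$. A site with $\beta_t=0$ is good for $\rho=1/4$.

The first equation forces $|x_t|<1/2$, and hence $x_t=\sum_{i\ge0}4^{-i-1}\xi_{t-i}$. When $\beta_t=1$, the other two give
\[
z_t=\zeta(\zeta(z_t))+\chi(x_{t-1},\zeta(z_t)).
\]
The right side is smaller than $z_t$ if $z_t>\psi(x_{t-1})$, larger if $z_t<\psi(x_{t-1})$, and equal otherwise. So the solution is unique, and $z_t=\beta_t\psi(x_{t-1})$.

The map from the signs to $x_{t-1}$ is continuous and injective. By Tietze's theorem, $\Psi_t=\psi(x_{t-1})$ can therefore be any continuous function $\Psi(\xi_{t-1},\xi_{t-2},\dots)$ bounded by $1/4$. Take $\Phi(X_0)=\zeta(z_0)$, so that $\SI=\sum_{t=1}^nz_t$. Conditioning on the signs gives $\Var\SI\ge p^2\Var\sum_{t=1}^n\Psi_t$.

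The linear map $\Psi\mapsto\sum_{t=1}^n(\Psi_t-\E\Psi_t)$, from continuous functions to $L^2$, has norm at least $n$. To see this, take for $\Psi$ the majority of the first $2M+1$ signs and let $M\to\infty$. Since $\sqrt{v_n}=o(n)$, the Banach--Steinhaus theorem gives a continuous $\Psi$ with $\sup_nv_n^{-1}\Var\sum_{t=1}^n\Psi_t=\infty$. Rescaling $\Psi$ completes the proof.\qed

\end{document}
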